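# ROBUST REGRESSION: A SHORT PROOF OF HUBER'S THEOREM, AND THE CASE $\varepsilon p\to0$

Claude

*Autonomous unpublished manuscript*

Huber's theorem on $M$-estimates of regression with a growing number $p$ of parameters is derived from one elementary inequality and two second moments. The assumptions are his: a fixed design with largest leverage $\varepsilon$, independent identically distributed errors, and a smooth convex loss whose score is bounded and centered. No fixed point theorem and no preliminary proof of consistency are needed. With two fourth moments, the same inequality shows that the uniform linear approximation, which Huber obtained for $\varepsilon p^2\to0$, already holds for $\varepsilon p\to0$. This contains the conjecture that he attached to the theorem.

**1. Introduction.** Let $n$ observations obey the linear model

$$X_i=c_i^T\theta^0+U_i, \tag{1.1}$$

where the $c_i\in\mathbb R^p$ are known and the errors $U_i$ are independent and identically distributed. An $M$-estimate $\hat\theta$ of $\theta^0$ minimizes $\sum\rho(X_i-c_i^T\theta)$ for a given convex function $\rho$. Equivalently, with $\psi=\rho'$, it is a zero of

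$$F(\theta)=\sum_i\psi(X_i-c_i^T\theta)\,c_i. \tag{1.2}$$

We take $\psi$ to be smooth and bounded, with $E\psi(U_i)=0$, and we allow $p$ to grow with $n$. The largest diagonal element of the hat matrix is denoted by $\varepsilon$.

The main theorem of Huber (1973), his Proposition 3.1, compares $\hat\theta$ with a sum $\tilde\theta$ of independent vectors. It says that the standardized linear forms in $\hat\theta-\tilde\theta$ tend to zero in probability

(a) uniformly over all directions, if $\varepsilon p^2\to0$;

(b) in a uniformly distributed random direction, if $\varepsilon p\to0$.

Asymptotic normality follows. Huber conjectured that (b) extends to every direction chosen independently of the data. His proof approximates $F$ uniformly on a large ball, outside exceptional events. It then places a zero in the ball by Brouwer's theorem, and substitutes this zero back into the approximation.

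Yohai and Maronna (1979) obtained the rate of consistency for $\varepsilon p\to0$, and normality in fixed directions for $\varepsilon p^{3/2}\to0$. Portnoy (1985) reached $(p\log n)^{3/2}/n\to0$ under further conditions on the design. Mammen (1989) gave an expansion for $\varepsilon n^{1/3}(\log n)^{2/3}\to0$, a condition which neither implies nor follows from $\varepsilon p\to0$. According to the survey in Smucler (2016), Bai and Wu (1994) proved normality for smooth convex losses in the range $p^2/n\to0$.

Several ways around Brouwer's theorem are known. Kuchibhotla (2018) uses the contraction principle, with a bound on the Hessian throughout a ball. Pollard (1991) and Hjort and Pollard (1993) get consistency and normality together by convexity, from a uniform approximation of the criterion on a ball around $\tilde\theta$. In high-dimensional statistics one commonly proves consistency through an intermediate point between $\theta^0$ and $\hat\theta$, and linearizes afterwards if required; see Bühlmann and van de Geer (2011), Fan *et al.* (2018), and Sun, Zhou and Fan (2020).

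The proof below takes the center $\tilde\theta$ from the second of these methods and the intermediate point from the third. It examines the sign of a monotone score at a trial value, as Huber (1964) did for location. The Taylor expansion and the two second moments come from Huber (1973) and are derived again here. The simplification lies in the combination. We evaluate $F$ at a single point, whose distance from $\tilde\theta$ is a truncation of $\|\hat\theta-\tilde\theta\|$. This gives an inequality for the truncated distance which holds for every sample, and whose expectation yields both (a) and (b). Thus there is no root to localize, no supremum to control and no exceptional event to remove.

Section 2 contains the inequality, and Section 3 completes the proof of Huber's theorem. The only limit theorem used is Lindeberg's. Section 4 is not needed for that proof. It shows, under the same assumptions, that (a) holds for $\varepsilon p\to0$, which proves the conjecture.

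**2. An inequality for $M$-estimates.** We work under Huber's conditions. The design varies with $n$, while $\rho$ and the error law stay fixed. Vectors carry the Euclidean norm and matrices the Frobenius norm.

(i) *The design.* The matrix $C$ with rows $c_i^T$ has rank $p$. After an affine change of the parameter we may suppose that $\theta^0=0$ and $C^TC=I$. Then $X_i=U_i$, and the hat matrix $CC^T$ is a projection with elements $\gamma_{ij}=c_i^Tc_j$. Hence

$$\|C\theta\|=\|\theta\|,\qquad \|C^Tv\|\le\|v\|,\qquad \sum_j\gamma_{ij}^2=\gamma_{ii},\qquad\sum_i\gamma_{ii}=p. \tag{2.1}$$

We put $\varepsilon=\max\gamma_{ii}$ and $\kappa=\sum\gamma_{ii}^2$, so that $\kappa\le\varepsilon p$.

(ii) *The loss.* The function $\rho$ is convex and not monotone, and $\psi,\psi',\psi''$ exist and are bounded. Since $\rho(x)\to\infty$ as $|x|\to\infty$, minimizers exist. We let $\hat\theta$ be any measurable choice among them.

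(iii) *The errors.* The $U_i$ are independent and identically distributed, with $E\psi(U_i)=0$ and $E\psi'(U_i)>0$. (The last condition is tacit in Huber's paper, where $E\psi'$ occurs as a denominator.) Multiplying $\rho$ by a constant, we arrange that $E\psi'(U_i)=1$.

The variables $Y_i=\psi(U_i)$ and $Z_i=\psi'(U_i)-1$ are bounded and centered. Call their variances $\sigma^2$ and $\tau^2$, and let $M=\frac12\sup|\psi''|$. Define

$$\tilde\theta=\sum_iY_ic_i,\qquad \Delta=\sum_iZ_ic_ic_i^T,\qquad Q(\theta)=\Big(\sum_i(c_i^T\theta)^4\Big)^{1/2}. \tag{2.2}$$

The quantity to be bounded is $D=\|\hat\theta-\tilde\theta\|$.

LEMMA 2.1. *Let $0\le\delta\le D$, and let $\theta$ be the point at distance $\delta$ from $\tilde\theta$ on the segment from $\tilde\theta$ to $\hat\theta$. Then*

$$\delta\le\|\Delta\theta\|+MQ(\theta). \tag{2.3}$$

PROOF. Write $\hat\theta=\tilde\theta+Du$ with $\|u\|=1$, so that $\theta=\tilde\theta+\delta u$. Since $\psi$ is nondecreasing, each term of

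$$u^TF(\tilde\theta+su)=\sum_i\psi(U_i-c_i^T\tilde\theta-s\,c_i^Tu)\,c_i^Tu$$

is nonincreasing in $s$. The sum vanishes at $s=D$, so $u^TF(\theta)\ge0$.

By Taylor's formula, $\psi(U_i-c_i^T\theta)=Y_i-(1+Z_i)c_i^T\theta+r_i$ with $|r_i|\le M(c_i^T\theta)^2$. Multiplying by $c_i$ and summing, we find

$$0\le u^TF(\theta)=u^T(\tilde\theta-\theta-\Delta\theta+C^Tr)\le-\delta+\|\Delta\theta\|+MQ(\theta).\qquad\square$$

**3. Huber's theorem.** Both $\tilde\theta$ and $\Delta$ are sums of independent centered terms, so

$$E\|\tilde\theta\|^2=\sigma^2p,\qquad E\|\Delta\|^2=\tau^2\kappa\le\tau^2\varepsilon p. \tag{3.1}$$

Apply Lemma 2.1 with $\delta=\min(D,p^{1/2})$. From $(c_i^T\theta)^2\le\varepsilon\|\theta\|^2$ and $\sum(c_i^T\theta)^2=\|\theta\|^2$ we get $Q(\theta)\le\varepsilon^{1/2}\|\theta\|^2$, and therefore

$$\min(D,p^{1/2})\le\|\Delta\|\,\|\theta\|+M\varepsilon^{1/2}\|\theta\|^2. \tag{3.2}$$

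By construction $\|\theta\|\le\|\tilde\theta\|+p^{1/2}$, so that $E\|\theta\|^2\le(\sigma+1)^2p$. Take expectations in (3.2), using Schwarz's inequality on the first term. The result, valid for every $n$ and $p$, is

$$E\min(D,p^{1/2})\le K\varepsilon^{1/2}p,\qquad K=\tau(\sigma+1)+M(\sigma+1)^2. \tag{3.3}$$

Both parts of the theorem can be read off from (3.3). For a unit vector $a$, write $\hat\alpha=a^T\hat\theta$ and $\tilde\alpha=a^T\tilde\theta$.

PROPOSITION 3.1 (Huber). *Assume* (i)–(iii).

(a) *If $\varepsilon p^2\to0$, then $\sup_{\|a\|=1}|\hat\alpha-\tilde\alpha|\to0$ in probability.*

(b) *If $\varepsilon p\to0$, and $a$ is uniformly distributed on the unit sphere and independent of the errors, then $\hat\alpha-\tilde\alpha\to0$ in probability.*

*The law of $\hat\alpha$ tends to $N(0,\sigma^2)$ in case* (b), *and also in case* (a) *for any unit vectors $a$ independent of the errors.*

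PROOF. (a) The supremum equals $D$, and $E\min(D,1)\le K(\varepsilon p^2)^{1/2}$ by (3.3).

(b) Since $E(aa^T)=I/p$, the conditional mean square of $\hat\alpha-\tilde\alpha$ given the errors is $D^2/p$. Hence, by (3.3),

$$E\min(|\hat\alpha-\tilde\alpha|,1)\le E\min(Dp^{-1/2},1)\le K(\varepsilon p)^{1/2}.$$

It remains to see that $\tilde\alpha$ is asymptotically $N(0,\sigma^2)$ whenever $\varepsilon\to0$. For nonrandom $a$ we have $\tilde\alpha=\sum s_iY_i$ with $s_i=c_i^Ta$, $\sum s_i^2=1$ and $|s_i|\le\varepsilon^{1/2}$. As the $Y_i$ are bounded, Lindeberg's theorem applies (the case $\sigma=0$ is trivial). This holds along every sequence of unit vectors. So the characteristic function of $\tilde\alpha$ converges at each point uniformly in $a$, and we may average over an independent random $a$. $\square$

REMARK. The truncation takes the place of a consistency proof. The right side of (3.2) involves only $\theta$, whose size is known in advance however far away $\hat\theta$ may lie. Consistency comes out as a consequence: by (3.1) and (3.3), $\|\hat\theta\|=O_P(p^{1/2})$ if $\varepsilon p\to0$. Uniqueness of the minimizer is never used.

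**4. The case $\varepsilon p\to0$.** In passing from (2.3) to (3.2) we allowed $\theta$ to point in the worst direction, at the cost of a factor $p^{1/2}$. The loss can be avoided by truncating at 1, because $\theta$ is then within distance 1 of the explicit sum $\tilde\theta$. We need the standard second moment bound for a bilinear form. Let $B$ be a common bound for $|Y_i|$ and $|Z_i|$.

LEMMA 4.1. *Let $(V_i)$ be either of the sequences $(Y_i)$, $(Z_i)$. For nonrandom vectors $b_{ij}$,*

$$E\Big\|\sum_{ij}b_{ij}V_iY_j\Big\|^2\le B^4\Big(\Big\|\sum_ib_{ii}\Big\|^2+2\sum_{ij}\|b_{ij}\|^2\Big). \tag{4.1}$$

PROOF. The sum has mean $E(V_1Y_1)\sum b_{ii}$, which accounts for the first term.

The products $V_iY_j$ and $V_kY_l$ are uncorrelated unless $\{i,j\}=\{k,l\}$. Indeed, they are independent if the two sets are disjoint. If the sets meet but differ, some index occurs exactly once among $i,j,k,l$. Then the product containing that index has mean zero, and so does $V_iY_jV_kY_l$.

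Hence the variances add when the terms are grouped according to the set $\{i,j\}$. A group has at most two terms, so its squared norm is at most $2B^4$ times the sum of its $\|b_{ij}\|^2$. $\square$

We apply the lemma to the two expressions

$$\Delta\tilde\theta=\sum_{ij}\gamma_{ij}c_i\,Z_iY_j,\qquad(c_k^T\tilde\theta)^2=\sum_{ij}\gamma_{ki}\gamma_{kj}\,Y_iY_j.$$

For the first, (2.1) gives $\|\sum b_{ii}\|^2=\|\sum\gamma_{ii}c_i\|^2\le\kappa$ and $\sum\|b_{ij}\|^2=\sum_{ij}\gamma_{ii}\gamma_{ij}^2=\kappa$. For the second, both quantities equal $\gamma_{kk}^2$, and we sum over $k$. Thus

$$E\|\Delta\tilde\theta\|^2\le3B^4\kappa,\qquad E\,Q(\tilde\theta)^2\le3B^4\kappa. \tag{4.2}$$

Now use Lemma 2.1 with $\delta=\min(D,1)$. Since $\|\theta-\tilde\theta\|\le1$, we have $(c_i^T\theta)^2\le2(c_i^T\tilde\theta)^2+2\gamma_{ii}$. The triangle inequality then gives $Q(\theta)\le2Q(\tilde\theta)+2\kappa^{1/2}$, and (2.3) yields

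$$\min(D,1)\le\|\Delta\tilde\theta\|+\|\Delta\|+2MQ(\tilde\theta)+2M\kappa^{1/2}. \tag{4.3}$$

PROPOSITION 4.2. *Assume* (i)–(iii), *and put $K'=3^{1/2}B^2(1+2M)+\tau+2M$. Then*

$$E\min(\|\hat\theta-\tilde\theta\|,1)\le K'\Big(\sum_i\gamma_{ii}^2\Big)^{1/2}\le K'(\varepsilon p)^{1/2}. \tag{4.4}$$

*In particular, if $\varepsilon p\to0$, or merely $\sum\gamma_{ii}^2\to0$, then $\sup_{\|a\|=1}|\hat\alpha-\tilde\alpha|\to0$ in probability, and the law of $\hat\alpha$ tends to $N(0,\sigma^2)$ for any fixed or random unit vectors $a$ independent of the errors.*

PROOF. Take expectations in (4.3) and insert (3.1) and (4.2). Since $\varepsilon^2\le\kappa$, the condition $\kappa\to0$ implies $\varepsilon\to0$, and $\tilde\alpha$ is asymptotically normal as in Section 3. $\square$

REMARK 1. Proposition 4.2 contains both parts of Proposition 3.1, as well as the conjecture at the end of Section 3 of Huber (1973). For designs with $\varepsilon$ of the order $p/n$, the range $\varepsilon p\to0$ is already covered by work cited in Section 1. The point of (4.4) is that it is elementary and asks nothing of the design beyond its leverages. I have not seen it in this form, but I know the results of Bai and Wu (1994) only at second hand.

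REMARK 2. For asymmetric errors and a balanced design with an intercept, Huber's formal expansion (his (5.5)) predicts in general a bias of order $p/n^{1/2}=\kappa^{1/2}$. This suggests that the order in (4.4) is best possible; no lower bound is proved here.

REMARK 3. As in the original theorem, condition (ii) excludes scores with corners, such as $\psi(x)=\max(-c,\min(c,x))$.
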